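\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{formula}[theorem]{Formula}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cF}{\mathcal F}
\newcommand{\cC}{\mathcal C}
\newcommand{\cH}{\mathcal H}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\begin{document}

\title[Small-noise cost of the path-kernel method]{The small-noise cost of the path-kernel method: lower bounds and a forecast adjoint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how far the mean square of path-kernel estimators of linear response can be reduced, for a chaotic map of the torus with small additive noise $\sigma$. Let $\theta$ be the ratio of the smallest to the largest positive Lyapunov exponent. For typical perturbations and horizons between logarithmic and polynomial in $1/\sigma$, we prove two lower bounds on the cost per step, each up to a factor $\sigma^{o(1)}$. First, every adapted way of moving the path-perturbation to the kernel costs at least $\sigma^{-2(1-\theta)}$. Second, if the parameters share a damping schedule, as in the adjoint path-kernel method, the bound grows exponentially with their number and reaches $\sigma^{-2}$ at $O(\log(1/\sigma))$ parameters. We assume only that the finite-time Lyapunov exponents concentrate. This holds for every chaotic ergodic volume-preserving $C^2$ map with invertible Jacobian, hyperbolic or not.

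We then give a new adjoint formula, which backpropagates through short noise-free forecasts and uses only first derivatives. It attains the exponent $2(1-\theta)$ on hyperbolic toral automorphisms, for all parameters at once. On Anosov diffeomorphisms with one unstable direction, it costs $O(\log^2(1/\sigma))$ per step. If volume is preserved this improves to $O(\log(1/\sigma))$, which is optimal for the cat map.

\smallskip
\noindent\textbf{MSC2020 subject classification numbers.} 37M25, 65C05, 37D20, 37H15, 65D25.

\smallskip
\noindent\textbf{Keywords.} Linear response, Backpropagation, Likelihood ratio, Lyapunov exponents, Shadowing.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Main results}

Ni's path-kernel method \cite{dud} and its adjoint \cite{adj} differentiate unstable random systems by damping the path-perturbation and charging the damped part to the probability kernel. With a fixed damping, the resulting weight has mean square of order $\sigma^{-2}$ per step. Section 3.4 of \cite{adj} suggests two remedies: letting the damping depend on the state and, ultimately, adding the divergence method. This paper studies what can be achieved without a divergence term.

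Let $f:\T^M\to\T^M$ be $C^2$ with invertible Jacobian, and consider
\[
x_{n+1}=f(x_n)+\sigma b_n,\qquad b_n\overset{i.i.d.}{\sim}\mathcal N(0,I),
\]
where $x_0$ has the stationary law $\mu_\sigma$. We perturb $f$ to $f_\gamma=f+\gamma X$. A \emph{transfer} consists of an initial vector $v_0$ and an adapted process $u_n$, the part of the perturbation that is moved to the kernel. It defines
\begin{equation}\label{e:v}
v_{n+1}=\nabla f(x_n)v_n+X(x_n)-u_n,\qquad S_N=\frac1\sigma\sum_{n<N}u_n\cdot b_n,
\end{equation}
and the unbiased estimator of the linear response
\[
G_N=\nabla\Phi(x_N)\cdot v_N+(\Phi(x_N)-\Phi^{avg})S_N .
\]
Its \emph{cost} is
\[
\cC_N:=\max_{1\le n\le N}\E|v_n|^2+\sigma^{-2}\sum_{n<N}\E|u_n|^2 .
\]
Lemma \ref{l:cost} relates $\cC_N$ to the largest mean square of $G_n$, over $n\le N$ and $2M$ fixed observables.

Given $P$ perturbations $X^1,\dots,X^P$, a \emph{shared schedule} is an adapted $M\times M$ matrix process $\alpha_n$, with $u^p_n=\alpha_nv^p_n$ for every $p$. The discrete-time formula of \cite{adj} is the case of scalar $\alpha_n$, and sharing is what lets one backward pass serve all parameters. We allow transfers and schedules to be tuned to $f$, to $\sigma$, and to all the perturbations.

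Write $\ell:=\log(1/\sigma)$ and $D_{j,k}:=\nabla f(x_{k-1})\cdots\nabla f(x_j)$. Let $s_1\ge\dots\ge s_M$ denote singular values. The lower bounds need one hypothesis.

\medskip
\noindent\textbf{(L)} \emph{There are $\lambda_1\ge\dots\ge\lambda_M$, with $\lambda_1>0$, such that $\ell^{-1}\log s_i(D_{0,\lfloor t\ell\rfloor})\to t\lambda_i$ in probability as $\sigma\to0$, for every $i$ and $t>0$.}
\medskip

By Proposition \ref{p:L}, this holds for ergodic volume-preserving maps with a positive exponent, and for all Anosov diffeomorphisms of $\T^2$. It clearly holds for linear maps with a positive exponent. Let $\lambda_*$ be the smallest positive $\lambda_i$, and let
\[
\theta:=\lambda_*/\lambda_1\in(0,1].
\]
Typical perturbations are modelled as $X^p=\bar X^p+Z^p$. Here the $\bar X^p$ are arbitrary $C^2$ fields, and all components of all the $Z^p$ are independent centered Gaussian fields with covariance
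\[
\varsigma^2\sum_{k\in\Z^M}(1+|k|^2)^{-r}e^{2\pi ik\cdot(x-y)} .
\]
The integer $r>M/2+2$ and the amplitude $\varsigma>0$ are fixed but arbitrary, so $Z^p$ may be as smooth and as small as we like.

\begin{theorem}[lower bounds]\label{t:lower}
Assume \textup{(L)}. For any $\eps,C_0>0$ there are $C,c,\sigma_0>0$, independent of $P$, with the following property. If $\sigma<\sigma_0$, then with probability at least $1-\sigma^c$ over the perturbations, for all $C\ell\le N\le\sigma^{-C_0}$:
\begin{enumerate}
\item[(a)] every transfer for $X^1$ satisfies $\cC_N\ge N\sigma^{-2(1-\theta)+\eps}$;
\item[(b)] every shared schedule, with any initial vectors, satisfies
\[
\frac1P\sum_{p=1}^P\cC^p_N\ \ge\ N\sigma^{\eps}\min\Big\{\sigma^{-2},\ \sigma^{-2(1-\theta)}\exp\frac{2\lambda_*P}{M(M+1)}\Big\}.
\]
\end{enumerate}
\end{theorem}

The minimum in (b) equals $\sigma^{-2}$ once $P\ge M(M+1)\ell/\lambda_1$. The schedule $\alpha_n=\nabla f(x_n)$ has cost $O(N\sigma^{-2})$, so that exponent is exact. Thus no choice of schedule improves the exponent of the adjoint formula in \cite{adj} when there are many parameters.

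One can do better by changing the form of the adjoint. Formula \ref{f:adj} runs the noise-free map for $L$ steps from each point of the sample path, and backpropagates through these forecasts as well. It is unbiased for every $f$, and its covectors do not depend on the perturbation.

\begin{theorem}[cost of the forecast adjoint]\label{t:upper}
Let $f$ be a $C^\infty$ Anosov diffeomorphism and let $X$ be $C^2$. There is $C_1$ such that, for small $\sigma$, all $L\ge C_1\ell$, and all $N\ge1$, the forecast transfer \eqref{e:forecast} satisfies the following.
\begin{enumerate}
\item[(a)] $\cC_N\le CN\sigma^{-2(1-t)}$, provided that $0<t<1$ and, for some $k$,
\[
\sup_x\|(\nabla f^k|E^u_x)^{-1}\|\,\|\nabla f^k(x)\|^t<1 .
\]
If $f$ is linear and diagonalizable over $\mathbb C$ and $\theta<1$, the bound holds with $t=\theta$.
\item[(b)] If $\dim E^u=1$, then $\cC_N\le CN\ell^2$. If $f$ also preserves volume, then $\cC_N\le CN\ell$.
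\end{enumerate}
\end{theorem}

For a hyperbolic toral automorphism every $t<\theta$ is allowed in (a), so the exponent in Theorem \ref{t:lower}(a) is sharp. In the following examples we also identify the optimal cost up to a constant.

\begin{theorem}[exact orders]\label{t:ex}
Let $\mathsf A=\left(\begin{smallmatrix}2&1\\1&1\end{smallmatrix}\right)$. For small $\sigma$ and all $N\ge C\ell$, the infimum of $\cC_N$ over all transfers is comparable to
\begin{enumerate}
\item[(a)] $N\log(1/\sigma)$, for $f=\mathsf A$ on $\T^2$ and $X=(\cos2\pi x^1,0)$;
\item[(b)] $N\sigma^{-2(1-p/q)}$, for $f=\mathsf A^p\oplus\mathsf A^q$ on $\T^4$, with integers $1\le p<q$, and $X=(\cos2\pi x^3,0,0,0)$.
\end{enumerate}
\end{theorem}

The mechanism is as follows. To keep $u_n$ small, $v_n$ must follow the shadowing direction, which depends on the future of the path. That future is predictable for about $\ell/\lambda_1$ steps. The influence of later events has decayed by only $e^{-\lambda_*\ell/\lambda_1}=\sigma^\theta$, and this forecast error enters the weight divided by $\sigma$. A shared schedule has a further handicap. It acts only on combinations of tangent vectors already present, so on some parameter directions it acts with a delay proportional to $P$. The error is amplified during that delay.

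\subsection{Literature review}

\subsubsection{Path-kernel methods}

Trading a path-perturbation for an adapted shift of the noise goes back to the Bismut--Elworthy--Li formula \cite{Bismut,EL}. Hairer and Mattingly \cite{HM} use a partial trade of this kind, and matrix-valued versions are used for variance reduction in \cite{SOCM}. For chaotic SDEs, Fang and Giles \cite{FG} introduced a constant damping and proved a variance bound of order $T/\sigma^2$. Ni allowed adapted schedules and parameter-dependent multiplicative noise \cite{dud}, and then derived the adjoint \cite{adj}. The expense of kernel methods at small noise is discussed in \cite{kd}, which proposes combining them with the divergence method; see also \cite{divker}. We know of no earlier lower bound valid for all schedules, and of no earlier path-kernel formula that improves the order $\sigma^{-2}$ on a chaotic system.

\subsubsection{Shadowing and its regularity}

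Least squares shadowing \cite{LSS} uses the whole orbit, and it omits the unstable contribution to the response \cite{approx}. For deterministic hyperbolic systems that contribution is recovered from second derivatives of the map in \cite{fr,CW}. Our forecast transfer is an adapted form of least squares shadowing, related to preview control \cite{Tom}. The kernel weight then supplies the missing contribution. \'Sliwiak and Wang \cite{SW} conjecture that the unstable measure varies most along the least expanding direction, in line with the role of $\lambda_*$ here.

Ratios of Lyapunov exponents classically govern the regularity of invariant graphs and bundles \cite{KMY,HPS,Has}. Zygmund regularity at the critical exponent appears in \cite{HK}, and for infinitesimal conjugacies in \cite{dLS,GRS}. Section \ref{s:reg} uses the same kind of argument. Randomizing a Weierstrass-type series to rule out cancellations is an idea used by Hunt \cite{Hunt}. The last step of Proposition \ref{p:L} is a three-matrix case of the avalanche principle \cite{GS}.

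\subsection{Structure of the paper}

Section \ref{s:prep} justifies the estimator, the cost, and hypothesis (L). Section \ref{s:lower} proves Theorem \ref{t:lower}. Section \ref{s:upper} derives the forecast adjoint, proves Theorem \ref{t:upper}, and discusses the use and the limits of the results. Section \ref{s:ex} proves Theorem \ref{t:ex}.

\section{Notations and Preparations}\label{s:prep}

We write $\delta=\partial/\partial\gamma|_{\gamma=0}$, $A_n=\nabla f(x_n)$, and $\Phi^{avg}=\int\Phi\,d\mu_\sigma$. The $k$-th iterate of $f$ is $f^k$. Fix $\Lambda\ge2$ bounding the norms of $\nabla f$ and of its inverse. We use $\|\cdot\|$ for the operator norm and $|\cdot|$ for the Euclidean or Frobenius norm. The constants $C,c>0$ may change from line to line, and never depend on $\sigma$, $N$, or $P$.

The $\sigma$-algebra $\cF_n$ is generated by $x_0,b_0,\dots,b_{n-1}$ and any auxiliary independent randomness. In a transfer, $v_0$ is $\cF_0$-measurable, $u_n$ is $\cF_n$-measurable, and both are square integrable. The next lemma is the formula of \cite{dud} with a general $u_n$.

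\begin{lemma}\label{l:unb}
Let $x^\gamma_n$ be the path of $f_\gamma$ starting from $x_0+\gamma v_0$. For every transfer and every $\Phi\in C^1$, we have $\delta\E\Phi(x^\gamma_N)=\E G_N$.
\end{lemma}

\begin{proof}
By \eqref{e:v}, $\delta x_N=v_N+\sum_{n<N}D_{n+1,N}u_n$. We have $\partial x_N/\partial b_n=\sigma D_{n+1,N}$, and $u_n$ does not depend on $b_n$. Gaussian integration by parts in $b_n$ gives
\[
\E[\nabla\Phi(x_N)\cdot D_{n+1,N}u_n]=\sigma^{-1}\E[\Phi(x_N)\,u_n\cdot b_n].
\]
Sum over $n$ and use $\E S_N=0$.
\end{proof}

\begin{lemma}\label{l:cost}
We have $\E G_n^2\le C\|\Phi\|_{C^1}^2\cC_N$ for $1\le n\le N$. Conversely, let $a=\max_j|\int e^{2\pi ix^j}d\mu_\sigma|$. For some $n\le N$ and some $\Phi\in\{\cos2\pi x^j,\sin2\pi x^j\}_{j\le M}$,
\[
\E G_n^2\ge c(1-a)^2\cC_N .
\]
\end{lemma}

\begin{proof}
The first claim follows from $\E S_n^2=\sigma^{-2}\sum_{k<n}\E|u_k|^2$. For $\Phi=e^{2\pi ix^j}$,
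\[
|G_n|=\big|2\pi i\,v_n^j+\big(1-\Phi^{avg}\,\overline{\Phi(x_n)}\big)S_n\big| .
\]
Taking the real part gives $|G_n|\ge(1-a)|S_n|$. Hence $2\pi|v_n^j|\le|G_n|+2|S_n|\le3|G_n|/(1-a)$. Now take either $n=N$ or the $n$ that maximizes $\E|v_n|^2$.
\end{proof}

If $f$ preserves volume, then $\mu_\sigma$ is uniform and $a=0$. More generally, $a$ stays away from $1$ if $\mu_\sigma$ converges to a fully supported measure.

\begin{proposition}\label{p:L}
Suppose that one of the following holds.
\begin{enumerate}
\item[(i)] The Lebesgue measure $\mu$ is invariant and ergodic for $f$.
\item[(ii)] $\nabla f$ preserves a continuous splitting into lines, and $\mu_\sigma$ converges weakly to an ergodic invariant measure $\mu$.
\end{enumerate}
If $\mu$ has a positive Lyapunov exponent, then \textup{(L)} holds with the exponents of $\mu$.
\end{proposition}

For a transitive $C^2$ Anosov diffeomorphism, $\mu_\sigma$ converges to the SRB measure \cite{Kifer}. So (ii) covers all Anosov diffeomorphisms of $\T^2$, including dissipative ones.

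\begin{proof}
\emph{Small $t$.} Let $3t\log\Lambda<1$ and $k=\lfloor t\ell\rfloor$. With probability tending to one, $|b_j|\le\ell$ for all $j<k$. Then $\dist(x_j,f^jx_0)\le\Lambda^j\sigma\ell$, so
\[
\|D_{0,k}-\nabla f^k(x_0)\|\le Ck\Lambda^{2k}\sigma\ell=o(\Lambda^{-k}).
\]
All singular values are at least $\Lambda^{-k}$, so we may replace $D_{0,k}$ by $\nabla f^k(x_0)$. In case (i), Oseledets' theorem gives the claim for this $t$.

In case (ii), the numbers $\log s_i(\nabla f^k(x_0))$ are, up to $O(1)$, the sorted Birkhoff sums of $M$ continuous functions $\varphi$. These differ by $o(\ell)$ from the sums along the noisy path. Cut the noisy sum into blocks of a fixed length $m$. By stationarity and weak convergence,
\[
\limsup_{\sigma\to0}\E\Big|\frac1k\sum_{j<k}\varphi(x_j)-\mu(\varphi)\Big|\le\int\Big|\frac1m\sum_{j<m}\varphi\circ f^j-\mu(\varphi)\Big|\,d\mu .
\]
The right side tends to zero as $m\to\infty$.

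\emph{From $t$ and $2t$ to $3t$.} Cut the product into three pieces of length $k=\lfloor t\ell\rfloor$. Let $E_1,E_2,E_3$ be their $p$-th exterior powers, where $\lambda_p>\lambda_{p+1}$. By stationarity and the claim for $t$ and $2t$, in probability,
\[
\|E_{i+1}E_i\|=\sigma^{o(1)}\|E_{i+1}\|\|E_i\|\quad(i=1,2),\qquad s_2(E_2)\le\sigma^c\|E_2\| .
\]
Let $E$ be the best rank-one approximation of $E_2$. Then
\[
\|E_3EE_1\|=\|E_3E\|\,\|EE_1\|/\|E_2\| .
\]
Replacing $E$ by $E_2$ changes each of these three products by a negligible relative amount. Hence $\|E_3E_2E_1\|=\sigma^{o(1)}\|E_3\|\|E_2\|\|E_1\|$, that is,
\[
\log(s_1\cdots s_p)(D_{0,3k})=3k(\lambda_1+\dots+\lambda_p)+o(\ell).
\]
This is also true for $p=0$ and $p=M$. For the remaining $p$, the upper bound follows from submultiplicativity, and the lower bound from concavity of the left side in $p$. So the claim holds for $3t$, and by iteration for all $t$.
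\end{proof}

\section{Deriving the lower bounds}\label{s:lower}

Throughout this section we assume (L) and fix $0<\eps<1/4$. The loss in the final exponent will be a constant multiple of $\eps$, which is enough. Set
\[
\tau:=\lfloor(1-\eps)\ell/\lambda_1\rfloor,\qquad K:=\lceil(C_0+2)\ell/\lambda_*\rceil\ge2\tau .
\]

\subsection{A slowly decaying covector}

Given $\kappa>0$, call a path $x_0,\dots,x_K$ \emph{regular} if $|b_k|\le\ell$ for all $k<K$ and
\[
\sigma^\kappa\le s_i(D_{j,k})\,e^{-\lambda_i(k-j)}\le\sigma^{-\kappa}\qquad\text{for all $i$ and all $0\le j\le k\le K$.}
\]
For each fixed $\kappa$, paths are regular with probability tending to one. Indeed, (L) and stationarity handle $j,k$ on a grid whose mesh is a small multiple of $\ell$. Changing $j$ or $k$ by one changes $\log s_i$ by at most $\log\Lambda$. We take $\kappa$ small enough that
\[
\kappa<\eps/5,\qquad 3M\kappa<\eps,\qquad 6\kappa\log\Lambda<\eps\lambda_1 .
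\]

\begin{lemma}\label{l:cov}
On a regular path there are covectors $\eta_0,\dots,\eta_K$ with $A_k^T\eta_{k+1}=\eta_k$ and
\[
|\eta_k|\le\sigma^{-\eps}e^{-\lambda_*k}\quad(k\le K),\qquad |\eta_{\tau+1}|\ge c\sigma^{\theta+\eps}.
\]
\end{lemma}

\begin{proof}
Let $d$ be the number of positive exponents, so that $\lambda_d=\lambda_*$. Write $F_{j,k}=D_{j,k}^{-T}$. This map multiplies $p$-dimensional volumes by at least $1/(s_1\cdots s_p)(D_{j,k})$, with equality on some $p$-plane. Let $\mathcal U$ be a $d$-plane on which $F_{0,K}$ attains equality. Since $F_{0,K}=F_{k,K}F_{0,k}$, the volume factor of $F_{0,k}|\mathcal U$ is at most
\[
\frac{(s_1\cdots s_d)(D_{k,K})}{(s_1\cdots s_d)(D_{0,K})}\le\sigma^{-2d\kappa}e^{-(\lambda_1+\dots+\lambda_d)k}.
\]
The product of the $d-1$ smallest singular values of $F_{0,k}|\mathcal U$ is at least $\sigma^{d\kappa}e^{-(\lambda_1+\dots+\lambda_{d-1})k}$. Dividing, we get $\|F_{0,k}|\mathcal U\|\le\sigma^{-3d\kappa}e^{-\lambda_*k}$.

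On the other hand, the min-max principle gives
\[
\|F_{0,\tau+1}|\mathcal U\|\ge1/s_d(D_{0,\tau+1})\ge c\sigma^{\kappa+\theta}.
\]
Choose a unit vector $\eta_0\in\mathcal U$ attaining this norm, and put $\eta_k=F_{0,k}\eta_0$.
\end{proof}

\subsection{Isolated points}

A \emph{fan} consists of $M+1$ paths $(x^j_k)_{k\le K}$, $j=0,\dots,M$. They start from the same point $x_0\sim\mu_\sigma$ and are driven by independent noises. In this section superscripts on $x$ label these branches.

\begin{lemma}\label{l:iso}
With probability tending to one, each point $x^j_\tau$ of a fan is at distance at least $\sigma^{3\eps}$ from every $x^i_k$ with $(i,k)\ne(j,\tau)$.
\end{lemma}

\begin{proof}
We work on one branch, omit its label, and assume that it is regular. Put $g=\lceil3\kappa\ell/\lambda_1\rceil$.

\emph{Step 1: changing one increment.} Let $\tau\le n\le K$ and $m=n-\tau$. Replace $b_m$ by $b_m+h$, where $|h|\le2\ell$, and let $z_k\in\R^M$ be the resulting displacement of $x_k$. Then $z_k=0$ for $k\le m$, while
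\[
z_{m+1}=\sigma h,\qquad z_{k+1}=A_kz_k+O(|z_k|^2)\quad(k>m).
\]
Put $\psi_k=\sigma|h|e^{\lambda_1(k-m-1)}$, so that $c\sigma^\eps|h|\le\psi_n\le2\ell\sigma^\eps$. We claim that $|z_k|\le2\sigma^{-\kappa}\psi_k$ for $m<k\le n$. If this holds before time $k$, then
\[
|z_k-\sigma D_{m+1,k}h|\le C\sigma^{-3\kappa}\sum_{m<l<k}e^{\lambda_1(k-l-1)}\psi_l^2\le C\ell\sigma^{\eps-3\kappa}\psi_k=o(\sigma^\kappa)\psi_k ,
\]
which closes the induction.

Some coordinate vector $e$ satisfies $|D_{m+1,n}e|\ge\|D_{m+1,n}\|/\sqrt M$; call such an $e$ \emph{expanding}. If $h$ is parallel to an expanding $e$, then
\begin{equation}\label{e:spread}
|z_n|\ge c\sigma^\kappa\psi_n,\qquad |z_k|\le2\sigma^{2\kappa}\psi_n\quad\text{for }k\le n-g .
\end{equation}
All these displacements are $o(1)$, so their norms are also distances on the torus.

\emph{Step 2: long gaps and other branches.} Let $y$ be either $x_k$ with $k\le n-g$, or a point of another branch. Fix a coordinate vector $e$, and condition on everything except $e\cdot b_m$. Consider the values of $e\cdot b_m$ for which the path is regular, $e$ is expanding, and $\dist(x_n,y)<\sigma^{2\eps}$. By \eqref{e:spread}, if two such values differ by $|h|$, then $c\sigma^{\eps+\kappa}|h|\le2\sigma^{2\eps}$. So these values have Gaussian measure at most $C\sigma^{\eps-\kappa}$.

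There are $O(\ell^2)$ choices of $e$, $n$, and $y$. Hence, with probability tending to one, $\dist(x_n,y)\ge\sigma^{2\eps}$ for all of them.

\emph{Step 3: short gaps.} It remains to exclude $\dist(x_k,x_{k+p})<\sigma^{3\eps}$, where $0<p<g$ and one of the two times is $\tau$. That inequality implies
\[
\dist(x_{k+i},x_{k+p+i})\le\Lambda^i(\sigma^{3\eps}+2\sigma\ell)\qquad(0\le i\le g).
\]
Let $p'$ be the smallest multiple of $p$ that is at least $g$. By the triangle inequality,
\[
\dist(x_k,x_{k+p'})\le g\Lambda^g(\sigma^{3\eps}+2\sigma\ell)<\sigma^{2\eps}.
\]
Since $\tau\le k+p'\le\tau+2g\le K$, this contradicts Step 2.
\end{proof}

At an isolated point, a typical perturbation has a component independent of its values at the other points.

\begin{lemma}\label{l:gauss}
Let $(z_i)$ be a finite family of points in $\T^M$. Suppose that each of $z_0,\dots,z_M$ is at distance at least $h\in(0,1/4)$ from all other members. Regard $X=(X^1,\dots,X^P)$ as an $M\times P$ matrix field. Then, jointly in law,
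\[
X(z_i)=X'_i+ch^r\,\Gamma_i\,\mathbf 1_{\{0\le i\le M\}},
\]
where $\Gamma_0,\dots,\Gamma_M$ are independent standard Gaussian matrices, independent of $(X'_i)$.
\end{lemma}

\begin{proof}
It suffices to treat one scalar entry. The variance of $\sum_ia_iX(z_i)$ is a constant multiple of the squared $H^{-r}$ norm of the measure with mass $a_i$ at $z_i$. Test this measure against a bump function that equals one at $z_j$ and is supported within distance $h/2$ of it. The bump can be chosen with $H^r$ norm at most $Ch^{-r}$. So the variance is at least $c^2h^{2r}\sum_{j=0}^Ma_j^2$, for a suitable $c$. The covariance matrix therefore remains nonnegative after we subtract $c^2h^{2r}$ from these $M+1$ diagonal entries.
\end{proof}

\subsection{Proof of Theorem \ref{t:lower}}

We treat two cases together.
\begin{itemize}
\item \emph{Case A:} one perturbation and an arbitrary transfer. Set $q=0$ and $P_0=1$.
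\item \emph{Case B:} an integer $0\le q\le\tau$, and $P_0=M(M+1)(q+1)$ perturbations with a shared schedule.
\end{itemize}
Collect the perturbations, the tangent vectors, and the transferred parts into $M\times P_0$ matrices $X$, $V_n$, and $U_n$.

\emph{Step 1: an obstruction that does not involve the transfer.} Draw a fan independently of $X$. Call it \emph{good} if all branches are regular and the conclusion of Lemma \ref{l:iso} holds. On a good fan, take the covectors $\eta^j_k$ of Lemma \ref{l:cov} on each branch, and define the row vectors
\[
Y_j:=\sum_{k=q}^{K-1}(\eta^j_{k+1})^TX(x^j_k)\in\R^{P_0}.
\]
In Case A, the $M+1$ vectors $\eta^j_0\in\R^M$ are linearly dependent. Choose a unit vector $(t_j)$, depending only on the fan, with $\sum_jt_j\eta^j_0=0$. Set
\[
\Delta:=\Big|\sum_jt_jY_j\Big| .
\]
In Case B, let $\cH$ be the span of the rows of all the matrices $X(x^j_k)$ with $k<q$. Set
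\[
\Delta:=\min_{|t|=1}\dist\Big(\sum_jt_jY_j,\ \cH\Big).
\]

\emph{Step 2: the obstruction is not small.} Condition on a good fan and apply Lemma \ref{l:gauss} with $h=\sigma^{3\eps}$. It gives $Y_j=Y'_j+\rho_j\xi_j$, where
\[
\rho_j\ge c\sigma^{\theta+(3r+1)\eps},
\]
and the $\xi_j$ are independent standard Gaussian vectors. They are independent of the $Y'_i$ and, because $q\le\tau$, of $\cH$. Put $\Delta_0:=\sigma^{\theta+(3r+2)\eps}$.

In Case A, it follows at once that $\Delta<\Delta_0$ has conditional probability at most $C\sigma^\eps$. In Case B, that event forces some $Y_j$ to lie within $\sqrt{M+1}\,\Delta_0$ of $\cH+\operatorname{span}\{Y_i:i\ne j\}$. This subspace is independent of $\xi_j$, and its dimension is at most $M(M+1)q+M<P_0$. Projecting onto a unit normal gives the same probability bound.

Fans are good with probability tending to one. By Fubini's theorem and Markov's inequality, every $X$ outside a set of probability $C\sigma^\eps$ satisfies
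\begin{equation}\label{e:goodX}
\mathbb P\big(\text{the fan is good and }\Delta\ge\Delta_0\big)\ge\tfrac12 .
\end{equation}
Fix such an $X$.

\emph{Step 3: every transfer pays for the obstruction.} Fix $n$, and continue the path after time $n$ with $M+1$ independent copies of the noise. By stationarity this produces a fan. Run the transfer on each branch, counting time from $n$. Each branch has the law of the original process, and all branches have the same $V_0$, because the transfer is adapted. Pairing \eqref{e:v} with the covectors and telescoping gives
\begin{equation}\label{e:tele}
Y_j+(\eta^j_q)^TV^j_q=(\eta^j_K)^TV^j_K+\sum_{k=q}^{K-1}(\eta^j_{k+1})^TU^j_k .
\end{equation}

In Case A, the combination $\sum_jt_j(\eta^j_0)^TV_0$ vanishes. In Case B, we have
\[
V^j_{k+1}=(A^j_k-\alpha^j_k)V^j_k+X(x^j_k).
\]
By induction, the rows of $V^j_q$ lie in the sum of $\cH$ and the row space of $V_0$. So, modulo $\cH$, the $M+1$ vectors $(\eta^j_q)^TV^j_q$ span at most $M$ dimensions, and some unit combination of them lies in $\cH$.

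In both cases, \eqref{e:tele} and Lemma \ref{l:cov} show that, on a good fan,
\[
\Delta\le\sigma^{-\eps}\sum_{j=0}^M\Big(e^{-\lambda_*K}|V^j_K|+e^{-\lambda_*q}\sum_{k<K}|U^j_k|\Big).
\]
Square this, take expectations, and use \eqref{e:goodX}. In the original time indices,
\begin{equation}\label{e:window}
c\,\sigma^{2\eps}\Delta_0^2\le e^{-2\lambda_*K}\E|V_{n+K}|^2+Ke^{-2\lambda_*q}\sum_{k=n}^{n+K-1}\E|U_k|^2 .
\end{equation}

\emph{Step 4: summing the windows.} Let $K\le N\le\sigma^{-C_0}$. Sum \eqref{e:window} over $\lfloor N/K\rfloor$ disjoint windows. The choice of $K$ gives $Ne^{-2\lambda_*K}\le\sigma^4\le\sigma^2e^{-2\lambda_*q}$. Hence
\begin{equation}\label{e:group}
\sum_{p=1}^{P_0}\cC^p_N\ \ge\ cNK^{-2}\,\sigma^{-2(1-\theta)+(6r+6)\eps}\,e^{2\lambda_*q}.
\end{equation}
Since $K=O(\ell)$ and $\eps$ is arbitrary, Case A proves (a).

For (b), if $P<M(M+1)$, apply (a) to each parameter. Otherwise set
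\[
q=\min\Big\{\tau,\ \Big\lfloor\frac P{M(M+1)}\Big\rfloor-1\Big\},
\]
and form $\lfloor P/P_0\rfloor$ disjoint groups of $P_0$ parameters. By Markov's inequality, with probability at least $1-C\sigma^\eps$, at least half of the groups satisfy \eqref{e:goodX}. The average cost is then at least $1/(4P_0)$ times the right side of \eqref{e:group}. Finally, $P_0=O(\ell)$ and
\[
e^{2\lambda_*q}\ge c\min\Big\{\sigma^{-2\theta(1-\eps)},\ \exp\frac{2\lambda_*P}{M(M+1)}\Big\}.
\]
This proves (b).\qed

\section{Deriving the forecast adjoint}\label{s:upper}

\subsection{The formula}

Fix a forecast length $L$. For $y\in\T^M$, define
\[
B(y):=\nabla f^L(y),\qquad\chi(y):=\delta f_\gamma^L(y),\qquad R(y):=(I+B^TB)^{-1}.
\]
Put $y_0=x_0$ and $y_{n+1}=f(x_n)$. A subscript $n$ on $B$, $\chi$, or $R$ means evaluation at $y_n$.

Let $z_n=A_nv_n+X(x_n)$ be the undamped update. We choose $v_{n+1}$ to minimize $|v-z_n|^2+|B_{n+1}v+\chi_{n+1}|^2$. The first term is the amount transferred, and the second is the perturbation predicted $L$ steps ahead. The \emph{forecast transfer} is thus
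\begin{equation}\label{e:forecast}
v_{n+1}=R_{n+1}(z_n-B_{n+1}^T\chi_{n+1}),\qquad u_n=z_n-v_{n+1},\qquad v_0=-R_0B_0^T\chi_0 .
\end{equation}
It is adapted, because $y_{n+1}$ is $\cF_n$-measurable. So Lemma \ref{l:unb} applies, with or without hyperbolicity.

\begin{formula}[forecast adjoint]\label{f:adj}
Let $\omega_n=(\Phi(x_N)-\Phi^{avg})b_n/\sigma$. Starting from $\nu_N=\nabla\Phi(x_N)$, solve backward
\[
\beta_{n+1}=R_{n+1}(\nu_{n+1}-\omega_n),\qquad\zeta_n=\beta_{n+1}+\omega_n,\qquad\nu_n=A_n^T\zeta_n,
\]
and put $\beta_0=R_0\nu_0$. Then, on every path,
\[
G_N=\sum_{n=0}^{N-1}\zeta_n\cdot X(x_n)-\sum_{n=0}^N\sum_{k=0}^{L-1}\Big(\nabla f^{L-1-k}(f^{k+1}y_n)^TB_n\beta_n\Big)\cdot X(f^ky_n).
\]
\end{formula}

\begin{proof}
The matrix $R$ is symmetric, so \eqref{e:forecast} gives
\[
\nu_{n+1}\cdot v_{n+1}+\omega_n\cdot u_n=\nu_n\cdot v_n+\zeta_n\cdot X(x_n)-(B_{n+1}\beta_{n+1})\cdot\chi_{n+1}.
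\]
Also $\nu_0\cdot v_0=-(B_0\beta_0)\cdot\chi_0$. Sum over $n$, and substitute the chain rule
\[
\chi(y)=\sum_{k<L}\nabla f^{L-1-k}(f^{k+1}y)X(f^ky).\qedhere
\]
\end{proof}

The inner sum is an ordinary backpropagation along the forecast from $y_n$. None of the covectors depends on $X$, so they serve all parameters.

\subsection{Reduction to a modulus of continuity}

From now on $f$ is a $C^\infty$ Anosov diffeomorphism, with hyperbolicity rate $a>0$. Let $w$ be the shadowing direction, the continuous solution of
\[
w(fx)=\nabla f(x)w(x)+X(x).
\]
Let $\Pi(x)$ be the orthogonal projection onto $E^s_x$. Put $\Pi^\perp=I-\Pi$ and $w^\perp=\Pi^\perp w$. Define $Q_0=I$ and
\[
Q_k(x):=\Pi^\perp(x)\,(\nabla f^k(x))^{-1}\qquad(k\ge1).
\]
By invariance of $E^s$, we have $Q_{k+l}(x)=Q_k(x)Q_l(f^kx)$. The angle between $E^s$ and $E^u$ is bounded below, so $\|Q_k(x)\|\asymp\|(\nabla f^k|E^u_x)^{-1}\|\le Ce^{-ak}$. Applying $Q_1$ to the equation for $w$ and iterating, we get
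\begin{equation}\label{e:series}
w^\perp=-\sum_{k\ge0}T_k,\qquad T_k(x):=Q_{k+1}(x)X(f^kx)=Q_k(x)T_0(f^kx).
\end{equation}

\begin{lemma}\label{l:reduce}
For $L\ge C_1\ell$ and small $\sigma$, we have $\sup_n\|v_n\|_{L^4}\le C$ and
\[
\|u_n\|_{L^2}\le C\Big(\sigma+\|\Pi(x_n)-\Pi(y_n)\|_{L^4}+\|w^\perp(x_n)-w^\perp(y_n)\|_{L^2}\Big).
\]
\end{lemma}

\begin{proof}
The singular value decomposition gives $\|RB^T\|\le1/2$. For $\xi\in E^s$ we have $(I-R)\xi=RB^TB\xi$. For $\xi\perp E^s$ we have $R\xi=RB^TQ_L^T\xi$. Hence $\|R-\Pi\|\le Ce^{-aL}$, and then
\[
\|RB^T\|^2=\|(I-R)R\|\le Ce^{-aL}.
\]
Choose $C_1$ so that $\|R-\Pi\|$ and $\|RB^T\|$ are at most $\sigma$. Since $\chi(y)=w(f^Ly)-Bw(y)$, we have
\[
-RB^T\chi=(I-R)w(y)-RB^Tw(f^Ly)=w^\perp(y)+O(\sigma).
\]
Therefore $v_0=w^\perp(y_0)+O(\sigma)$ and
\begin{equation}\label{e:proj}
v_{n+1}=\Pi(y_{n+1})z_n+w^\perp(y_{n+1})+O\big(\sigma(1+|v_n|)\big).
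\end{equation}

Next, $v_{n+1}=R_{n+1}A_nv_n+O(1)$. Along a noise-free orbit, a product of $p$ consecutive matrices $\Pi(fx)\nabla f(x)$ has norm at most $Ce^{-ap}$. Fix $p$ so that this is at most $1/4$. By continuity, the product of $R_{k+1}A_k$ over $n\le k<n+p$ has norm at most $1/2$, except on an event whose probability given $\cF_n$ is $o(1)$, uniformly. Its norm is always at most $\Lambda^p$. For small $\sigma$ we obtain
\[
\|v_{n+p}\|_{L^4}\le\tfrac23\|v_n\|_{L^4}+C,
\]
which proves the first claim.

Finally, $z_n-w(y_{n+1})=A_n(v_n-w(x_n))$. By \eqref{e:proj} and invariance of $E^s$,
\[
u_n=\Pi^\perp(y_{n+1})A_n\big(\Pi^\perp(x_n)v_n-w^\perp(x_n)\big)+O\big(\sigma(1+|v_n|)\big).
\]
By \eqref{e:proj} at the previous step, or by the formula for $v_0$, the vector $\Pi^\perp(y_n)v_n-w^\perp(y_n)$ is $O(\sigma)$ in $L^4$. Subtract it inside the bracket and apply H\"older's inequality.
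\end{proof}

\subsection{Proof of Theorem \ref{t:upper}}\label{s:reg}

Recall that $x_n=y_n+\sigma b_{n-1}$ for $n\ge1$. We use the following standard form of the section theorem \cite{HPS,Has}. If $t\in(0,1)\cup(1,2)$ and, for some $k$,
\begin{equation}\label{e:bunch}
\sup_x\|\nabla f^k|E^s_x\|\,\|(\nabla f^k|E^u_x)^{-1}\|\,\|\nabla f^k(x)\|^t<1,
\end{equation}
then $E^s$ is of class $C^t$.

\emph{Proof of (a).} Replacing $k$ by a large multiple, we may assume that \eqref{e:bunch} holds and that $\|Q_k(x)\|\|\nabla f^k(x)\|^t\le1/4$ for all $x$. In particular, $\Pi$ and $Q_k$ are $C^t$. The operator $\mathcal T\varphi=Q_k\,(\varphi\circ f^k)$ then satisfies
\[
\|\mathcal T\varphi\|_\infty\le\tfrac14\|\varphi\|_\infty,\qquad[\mathcal T\varphi]_t\le\tfrac12[\varphi]_t+C\|\varphi\|_\infty,
\]
where $[\cdot]_t$ is the H\"older seminorm. To see the second inequality, use $\dist(f^kx,f^kx')\le2\|\nabla f^k(x)\|\dist(x,x')$ for nearby points, and the sup norm for distant ones. So the series $w^\perp=-\sum_j\mathcal T^j(T_0+\dots+T_{k-1})$ converges in $C^t$. Lemma \ref{l:reduce} gives $\|u_n\|_{L^2}\le C\sigma^t$, as required.

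If $f$ is linear and diagonalizable, then $\Pi$ is constant. For $\theta<1$, \eqref{e:series} gives
\[
|w^\perp(x+h)-w^\perp(x)|\le C\sum_ke^{-\lambda_*k}\min\{1,e^{\lambda_1k}|h|\}\le C|h|^\theta .
\]

\emph{Proof of (b).} Put $J_k(x)=\|\nabla f^k(x)\|$. Since $\dim E^u=1$,
\[
\|Q_k\|\asymp J_k^{-1},\qquad J_{k+l}(x)\asymp J_k(x)J_l(f^kx),\qquad J_k\ge ce^{ak}.
\]
Condition \eqref{e:bunch} holds with $t=1+\iota$ for some small $\iota>0$. So $\Pi$, $Q_1$, and $T_0$ are $C^{1+\iota}$. The product rule gives
\begin{equation}\label{e:prod}
\begin{split}
\nabla T_k(x)h={}&\sum_{i<k}Q_i(x)\big[\nabla Q_1(f^ix)\nabla f^i(x)h\big]T_{k-i-1}(f^{i+1}x)\\
&+Q_k(x)\nabla T_0(f^kx)\nabla f^k(x)h .
\end{split}
\end{equation}
The $i$-th term is at most $Ce^{-a(k-i)}|h|$, where the last term counts as $i=k$. Hence $\|\nabla T_k\|\le C$, and in the same way $\|\nabla Q_k\|\le C$, uniformly in $k$. Together with $|T_k|\le Ce^{-ak}$, this yields
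\[
|w^\perp(x+h)-w^\perp(x)|\le C|h|\log(e+1/|h|).
\]
Lemma \ref{l:reduce} now gives $\|u_n\|_{L^2}\le C\sigma\ell$, which is the first claim.

For the second claim we prove the Zygmund bound
\begin{equation}\label{e:zyg}
|w^\perp(x+h)+w^\perp(x-h)-2w^\perp(x)|\le C|h| .
\end{equation}
Suppose that $J_k(x)|h|\le c_0$, for a small constant $c_0$. For $i\le k$, the bounds $\|\nabla Q_i\|\le C$ and $\|Q_i\|\asymp J_i^{-1}$ show that $J_i$ is comparable to $J_i(x)$ on the ball of radius $|h|$ around $x$. The chain rule also gives
\[
\|\nabla^2f^i\|\le C\sum_{l<i}(J_i/J_l)J_l^2\le CJ_i^2 .
\]
On this ball, the four factors in the $i$-th term of \eqref{e:prod} therefore vary by at most
\[
\begin{gathered}
C|h|\ \text{ for }Q_i,\qquad C(J_i|h|)^\iota\ \text{ for }\nabla Q_1\circ f^i,\\
CJ_i^2|h|\ \text{ for }\nabla f^i,\qquad CJ_i|h|\ \text{ for }T_{k-i-1}\circ f^{i+1}.
\end{gathered}
\]
The last term of \eqref{e:prod} is handled in the same way. Since $J_i\le Ce^{-a(k-i)}J_k$, summing over $i$ shows that $\nabla T_k$ varies by at most $C(J_k|h|)^\iota$. So the second difference of $T_k$ is at most $C|h|(J_k|h|)^\iota$.

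Let $k_0$ be the first $k$ with $J_k(x)|h|>c_0$. The terms with $k<k_0$ are dominated by a geometric series and contribute at most $C|h|$. On the ball we also have $\|Q_{k_0}\|\le C|h|$. Hence $|T_k|\le C|h|e^{-a(k-k_0)}$ for $k\ge k_0$, and \eqref{e:zyg} follows.

Apply Parseval's identity to \eqref{e:zyg}, with $h$ a small multiple of $2^{-j}$ along each coordinate axis. The Fourier coefficients of $w^\perp$ then satisfy
\[
\sum_{2^j\le|k|<2^{j+1}}|\widehat{w^\perp}(k)|^2\le C4^{-j}.
\]
If $f$ preserves volume, then $y_n$ is uniform and independent of $b_{n-1}$. Therefore
\[
\begin{split}
\E|w^\perp(x_n)-w^\perp(y_n)|^2&=2\sum_k|\widehat{w^\perp}(k)|^2\big(1-e^{-2\pi^2\sigma^2|k|^2}\big)\\
&\le C\sum_{j\ge0}\min\{4^{-j},\sigma^2\}\le C\sigma^2\ell .
\end{split}
\]
Lemma \ref{l:reduce} completes the proof.\qed

\subsection{How to use}

In exact arithmetic, Formula \ref{f:adj} takes $O(L)=O(\log(1/\sigma))$ matrix operations per step, however many parameters there are. It needs neither second derivatives nor the hyperbolic splitting. We have not studied its rounding errors.

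The initial vector in \eqref{e:forecast} is part of the method. For fixed $\sigma$ its effect on the mean disappears as $N\to\infty$, since the transition density is smooth and positive. So it does not bias the stationary response. If $v_0=0$ is required, one can change $u_0$ so as to reach the same $v_1$. This adds a single term $O(\sigma^{-2})$ to $\cC_N$.

Sharing a schedule can make a large difference. Any transfer with $v_n\ne0$ comes from the matrix schedule $\alpha_n=u_nv_n^T/|v_n|^2$, and $v_n\ne0$ can be arranged by changes of size $\sigma$. So on the cat map the best matrix schedule costs $O(\ell)$ per step for one parameter. For $\lceil6\ell/\lambda_1\rceil$ typical parameters it costs $\sigma^{-2+o(1)}$. The forecast adjoint keeps the cost $O(\ell)$ for all of them.

When $\theta<1$, Theorem \ref{t:lower} confirms the expectation in \cite{adj} that another ingredient is needed. The obstruction belongs to the method and not to the problem. For volume-preserving $f$ and $v_0=0$, integration by parts in $x_n$ gives the divergence formula
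\[
\delta\E\Phi(x_N^\gamma)=-\E\Big[(\Phi(x_N)-\Phi^{avg})\sum_{n<N}\operatorname{div}\big((\nabla f)^{-1}X\big)(x_n)\Big].
\]
Its integrand has mean square $O(N^2)$ for every $\sigma$. When $N$ is of order $\ell$, this is polylogarithmic, while for typical $X$ every path-kernel estimator pays a power of $1/\sigma$.

We do not claim that the exponent $2(1-\theta)$ is attained on every nonlinear system, since atypical stretches of orbit may increase the mean square. Nor do we claim that the constant $M(M+1)$ is optimal. All our results concern discrete time and additive noise, so they do not cover the Lorenz SDEs computed in \cite{adj}.

\section{Examples: cat maps}\label{s:ex}

\begin{proof}[Proof of Theorem \ref{t:ex}]
The upper bounds follow from Theorem \ref{t:upper}. For the lower bounds, note that in both examples $f$ is a symmetric matrix and $X=e_1\cos(2\pi k_0\cdot x)$. The frequencies $k_j:=f^jk_0$ are distinct up to sign, and $|k_j|\asymp e^{\lambda_1j}$. There is a unit eigenvector $\xi$ with eigenvalue $m:=e^{\lambda_*}$ and $\xi\cdot e_1\ne0$.

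Fix $n\le N/2$, and put
\[
W:=\sum_{j<N-n}m^{-j-1}\cos(2\pi k_0\cdot x_{n+j}).
\]
For any transfer, \eqref{e:v} gives
\[
\xi\cdot v_n+(\xi\cdot e_1)W=m^{-(N-n)}\xi\cdot v_N+\sum_{j<N-n}m^{-j-1}\xi\cdot u_{n+j}.
\]
Since $v_n$ is $\cF_n$-measurable, the Cauchy--Schwarz inequality yields
\begin{equation}\label{e:cv}
c\,\E\operatorname{Var}(W\mid\cF_n)\le m^{-2(N-n)}\E|v_N|^2+\sum_{j<N-n}m^{-j}\E|u_{n+j}|^2 .
\end{equation}

Modulo one, $k_0\cdot x_{n+j}$ equals $k_j\cdot x_n$ plus a centered Gaussian of variance $\sigma^2\sum_{i<j}|k_i|^2$, independent of $\cF_n$. The point $x_n$ is uniform. So the terms of $W$ are mutually orthogonal, as are those of $\E[W\mid\cF_n]$. Hence
\[
\begin{split}
\E\operatorname{Var}(W\mid\cF_n)&=\frac12\sum_{j<N-n}m^{-2j-2}\Big(1-e^{-4\pi^2\sigma^2\sum_{i<j}|k_i|^2}\Big)\\
&\ge c\sum_{1\le j\le\ell/\lambda_1}\sigma^2e^{2(\lambda_1-\lambda_*)j}.
\end{split}
\]
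The last expression is at least $c\sigma^2\ell$ in (a), where $\lambda_*=\lambda_1$. It is at least $c\sigma^{2p/q}$ in (b), where $\theta=p/q$.

Now sum \eqref{e:cv} over $n\le N/2$. The right side is at most $C(m^{-N}+\sigma^2)\cC_N$, and $m^{-N}\le\sigma^2$ for $N\ge C\ell$. This gives both lower bounds.
\end{proof}

\end{document}
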